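# Beyond Label Averaging: Self-Distillation with Refined Labels and the Optimal Cost of Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far self-distillation can reduce the number of noisy samples needed to train a linear probe. The features form a $K$-class Gaussian mixture in high dimension $d$ with unknown covariance, and only a fraction $\rho$ of the labels carry information. In the worst case over the covariance, a ridge-regularized teacher needs order $d/\rho^2$ samples to generalize, and repeated linear label averaging needs as many. For $K\ge3$, we prove that refining the labels between rounds reaches near-Bayes test error with order $d/\rho$ samples. In the symmetric model, hard labels suffice, as do top-two partial labels (for $K\ge5$) followed by a few hard-label rounds. The best scheme with $t$ rounds on disjoint folds needs order $d\rho^{-1/(1-2^{-t})}$ samples, so every round improves the exponent. Finally, for moderately separated classes, the rate $d/\rho$ is optimal up to a constant among all polynomial predictors of degree up to $c\rho^2d$. For two balanced classes, the optimal rate is $d/\rho^{4/3}$, and hard-label retraining attains it.

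## 1 Introduction

In self-distillation, a model is trained on the predictions of an earlier model of the same size (Hinton et al., 2015; Furlanello et al., 2018). The student receives no new supervision, yet it often generalizes better than its teacher, especially when the labels are noisy.

Jeong and Chung (2025) studied this effect for linear probes on fixed features. With a linearized softmax and a block-structured Gram matrix, they showed that each round averages the labels of correlated instances, which eventually corrects the training labels. They also showed that one round on the teacher's top two labels has the same effect.

That analysis concerns predictions on the training instances. It also needs the classes to span the leading eigenvectors of the Gram matrix, a property that a linear change of coordinates can destroy without changing what a linear probe can express. This leaves a basic question open. **By how much can self-distillation improve generalization when the spectrum does not reveal the classes, and can any efficient method do better?** A second question concerns cost. **Can one well-designed round replace many?**

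**Our Contributions.** Let $\rho$ be the fraction of informative labels.

- **A quadratic gain from label refinement.** For $K\ge3$, refinement lowers the number of samples per dimension from $\rho^{-2}$ to $\rho^{-1}$, for every feature covariance. In the symmetric model, iterating the refinements used in practice achieves this (Theorem 4.1).
- **The exact value of each round.** For general class means and noise patterns, the optimal exponent with $t$ rounds is $1/(1-2^{-t})$. A quadratic refinement attains it and reaches $\rho^{-1}$ in $\log_2\log_2(1/\rho)+O(1)$ rounds (Theorem 5.1).
- **Optimality beyond distillation.** A non-asymptotic low-degree lower bound matches these sample sizes up to a constant, for degrees proportional to $d$ (Theorem 6.1).

For example, randomized response with a small label-privacy parameter $\varepsilon_{\rm DP}$ has $\rho\asymp\varepsilon_{\rm DP}$. Its cost falls from $d/\varepsilon_{\rm DP}^2$ to $d/\varepsilon_{\rm DP}$ samples.

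**Related Works.** In regression, self-distillation acts as a spectral filter (Mobahi et al., 2020; Das and Sanghavi, 2023), and recent work determines how to tune that filter optimally (Dang et al., 2026; Lecoiu et al., 2026). Our gain arises even when the population spectrum is flat.

The closest results concern retraining in binary Gaussian mixtures. Das et al. (2024) prove that hard-label retraining can improve accuracy. Takanami et al. (2025) analyze several rounds by the replica method. Javanmard et al. (2025) derive the optimal aggregation of labels and predictions within approximate message passing. Their mixture has identity within-class covariance, so the class direction is the top principal component. Recursions for self-training on fresh batches appear in Oymak and Gulcu (2021), and Frei et al. (2022) start from a teacher with small constant error. Our teachers approach chance level as $\rho\to0$. To our knowledge, the exponents above and the matching lower bound are new.

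Without labels, unknown covariance is believed to make clustering computationally hard at near-linear sample sizes (Davis et al., 2021). The mechanism we identify is related to FastICA (Hyvärinen, 1999), tensor estimation with side information (Richard and Montanari, 2014), and the information exponent of online SGD (Ben Arous et al., 2021). Azar and Nadler (2024) show a computational benefit of combining labeled and unlabeled data under sparsity. Our lower bound builds on the cumulant method of Schramm and Wein (2022) and the dual certificates of Sohn and Wein (2025).

## 2 Preliminaries and Overview of Results

**Notation.** We write $\mathbf e(k)$ for a one-hot vector, $\mathbf 1$ for the all-ones vector, and $\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/K$. Norms are Euclidean for vectors and tensors, and operator norms for matrices. Constants $c,C>0$ may change between lines. They may depend on the fixed model parameters and the target error, but never on $\rho$ or $d$.

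### 2.1 Setting: Self-Distillation with Unknown Feature Covariance

**Features.** The true class $y\in[K]$ has a fixed distribution $\pi$ with positive entries. Given $y$, the feature vector is $\phi\sim N(\boldsymbol\mu_y,\Sigma)$ in $\mathbb R^d$. The means and $\Sigma\succ0$ are unknown.

**Assumption 1.** As $d\to\infty$, the Gram matrix of the whitened means $\mathrm{Cov}(\phi)^{-1/2}(\boldsymbol\mu_k-\mathbb E\phi)$ converges to that of fixed, affinely independent vectors $\mathbf m_1,\dots,\mathbf m_K\in\mathbb R^{K-1}$. These satisfy $\Theta:=\sum_k\pi_k\mathbf m_k\mathbf m_k^\top\prec\mathbf I$.

This constrains only the expected class-wise correlations of the whitened features, in the spirit of a relaxation proposed by Jeong and Chung (2025). In an unknown orthonormal basis, the whitened feature is $(\mathbf s,\boldsymbol\xi)$. In the limit, $\mathbf s\mid y\sim N(\mathbf m_y,\mathbf I-\Theta)$, and $\boldsymbol\xi$ is an independent standard Gaussian vector.

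We call the features *white* if $\mathbb E\phi=0$ and $\mathrm{Cov}(\phi)=\mathbf I$. Let $\mathrm{err}^*$ be the limiting Bayes error.

**Labels.** The given label $\hat y$ depends only on $y$, through the corruption matrix
$$\mathbf C=(1-\rho)\mathbf 1\mathbf 1^\top/K+\rho\,\mathbf C_0,\qquad 0<\rho\le1/2,$$
where $\mathbf C_0$ is a fixed invertible stochastic matrix.

In the *symmetric model*, $\pi$ is uniform, $\mathbf C_0=\mathbf I$, and $\mathbf m_k=\sqrt{\theta K}\,\Pi\mathbf e(k)$ for some $\theta\in(0,1)$. Here we identify $\mathbb R^{K-1}$ with $\mathbf 1^\perp$.

We treat two cases, with exponents
$$(j,\beta)=(3,1)\ \text{ if }K\ge3,\qquad (j,\beta)=(4,4/3)\ \text{ if }K=2\text{ and }\pi\text{ is uniform}.$$
The number $j$ is the order of the first non-Gaussian cumulant of $\mathbf s$, and $\beta=2(j-2)/(j-1)$.

**Schemes.** A scheme splits the training set into a fixed number of disjoint folds, of sizes $n_t$ with $n_t/d\to\alpha_t>0$. Its *sample ratio* is $\alpha=\sum_t\alpha_t$. In round $t$, a refinement rule $f_t$ produces targets
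$$\boldsymbol\tau_i=f_t\big(\mathbf z^{(1)}(\phi_i),\dots,\mathbf z^{(t-1)}(\phi_i),\mathbf e(\hat y_i)\big).$$
The $t$-th model $\mathbf z^{(t)}(\phi)=\mathbf b+\mathbf W^\top\phi$ then minimizes
$$\frac1{n_t}\sum_{i\in\text{fold }t}\|\boldsymbol\tau_i-\mathbf b-\mathbf W^\top\phi_i\|^2+\lambda_t\|\mathbf W\|_F^2 .$$
Apart from the intercept, this is the fit given by the linearized softmax of Jeong and Chung (2025). Round 1 trains the teacher. A final read-out, such as $\arg\max$, maps the outputs to a class.

The rules and the read-out may depend on $(\pi,\mathbf m_k,\mathbf C)$, but not on $d$, $\boldsymbol\mu_k$ or $\Sigma$. They have fixed output dimension and polynomial growth, and are continuous almost everywhere under the limiting law of their arguments.

If $\lambda_t=0$, we require $\alpha_t>1$. Such a fit commutes with invertible affine maps, so its performance is the same for every covariance. All our upper bounds use $\lambda_t=0$. Our lower bounds allow any $\lambda_t\ge0$ and use white features.

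### 2.2 Overview of Our Results

**Theorem 2.1 (Informal version of Thms. 4.1 and 5.1).** *For $K\ge3$, the sample ratio needed to approach the Bayes error has the following order.*

| Scheme | Sample ratio |
|---|---|
| Teacher, with any regularization | $\rho^{-2}$ |
| Linear label averaging, any number of rounds | $\rho^{-2}$ |
| Teacher and one student, best refinement | $\rho^{-4/3}$ |
| $t$ rounds, best refinement | $\rho^{-1/(1-2^{-t})}$ |
| Any number of rounds, best refinement | $\rho^{-1}$ |
| Iterated hard labels, symmetric model | $\rho^{-1}$ |

To see the source of the gain, suppose a model outputs $\mathbf s$ plus Gaussian noise of variance $\nu\gg1$. That noise is linear in the features, so a student trained on linear targets copies it.

A quadratic target is uncorrelated with the noise. It remains correlated with $\mathbf s$, because a mixture of three or more classes is skewed. Its variance is of order $\nu^2$, and regression divides this by $\alpha$. One round therefore maps $\nu$ to about $\nu^2/\alpha$, which is an improvement when $\nu\lesssim\alpha$. The teacher has $\nu\asymp1/(\alpha\rho^2)$, so the threshold is $\alpha\asymp1/\rho$.

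**Theorem 2.2 (Informal version of Thm. 6.1).** *With fewer than $cd\rho^{-\beta}$ samples, every predictor of degree at most $c\rho^2d$ is nearly uncorrelated with the true class.*

## 3 Evolution of the Outputs over Multiple Rounds

Given the training set, the outputs at a test point are affine functions of $\mathbf s$ plus independent Gaussian noise. We describe the limit of their coefficients and noise covariances.

**Theorem 3.1.** *Suppose the features are white or all $\lambda_t=0$. Then these coefficients and covariances converge in probability to those of the following recursion.*

*Write the first $t-1$ outputs as affine functions of $\mathbf w=(\mathbf s,\mathbf g)$, with $\mathbf g$ standard Gaussian and independent of $(y,\hat y,\mathbf s)$. Let $\boldsymbol\tau$ be the target of round $t$, and put $P\boldsymbol\tau=\mathrm{Cov}(\boldsymbol\tau,\mathbf w)\mathbf w$. Then*
$$\mathbf z^{(t)}=\mathbb E\boldsymbol\tau+\kappa P\boldsymbol\tau+\mathbf g',\qquad \mathbf g'\sim N\Big(0,\ \frac{\kappa^2}{\alpha_t-\kappa^2}\,\mathrm{Cov}(\boldsymbol\tau-\kappa P\boldsymbol\tau)\Big),\tag{1}$$
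*where $\mathbf g'$ is independent of $(y,\hat y,\mathbf w)$. The number $\kappa\in(0,\min\{1,\alpha_t\}]$ solves $\lambda_t\kappa=(1-\kappa)(1-\kappa/\alpha_t)$. In particular, $\kappa=1$ when $\lambda_t=0$.*

The proof, in Appendix B, is a standard ridge-regression calculation (cf. Dobriban and Wager, 2018). It follows that the test error of every scheme converges in probability. "Error" below means this limit.

## 4 Gain of Multi-Round Self-Distillation with Partial Labels

The *top-$L$ label* of an output vector is the indicator vector of its $L$ largest entries. The case $L=1$ gives hard labels. Up to scale, $L=2$ gives the partial labels of Jeong and Chung (2025).

**Theorem 4.1.** *Consider the symmetric model with any covariance. Let $L=1$ or $2\le L<K/2$, and let $\varepsilon>0$. For every $\rho$, there is a scheme with sample ratio at most $C\rho^{-\beta}$ and at most $C\rho^{-\beta/2}$ rounds in which:*

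1. *the teacher fits the given labels;*
2. *each student fits the top-$L$ labels of its predecessor, except for at most $C$ final students, which fit hard labels;*
3. *the $\arg\max$ of the last model has error at most $\mathrm{err}^*+\varepsilon$.*

The students never see a given label. The model parameters are used only to set the schedule.

*Proof Sketch.* Say that a model has *amplitude* $a>0$ if its output is $a\mathbf s+\mathbf g$, up to a positive factor and a multiple of $\mathbf 1$. Here $\mathbf g$ is standard Gaussian on $\mathbf 1^\perp$ and independent of $(y,\mathbf s)$.

For $\mathbf G\sim N(0,\mathbf I_K)$, let $\boldsymbol\tau_u$ be the top-$L$ label of $u\,\mathbf e(1)+\mathbf G$. Define
$$F(u)=\mathbb E[\boldsymbol\tau_u]_1,\qquad H(u)=\mathbb E\langle\boldsymbol\tau_u,\mathbf G\rangle,\qquad \Psi(u)=KF(u)-L-uH(u).$$

**Lemma 4.1.** *Given a model of amplitude $a$, put*
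$$\sigma=\sqrt{1+a^2(1-\theta)},\qquad u=\frac{a\sqrt{\theta K}}{\sigma},\qquad b=\frac{H(u)}{(K-1)\sigma}.$$
*If $b>0$ and $\Psi(u)\ge0$, a student trained on its top-$L$ labels with $\lambda_t=0$ has amplitude*
$$a'\ \ge\ \frac{ab+\sqrt{\theta/K}\;\Psi(u)/(K-1)}{\sqrt{b^2+1/(\alpha_t-1)}}.\tag{2}$$

For $K\ge3$, we show that $\Psi(u)\asymp u^2$ near zero. A fold of ratio $O(1/a)$ then raises $a$ by order $a^2$. Starting from $a\asymp\sqrt\rho$, the fold ratios sum to $O(1/\rho)$. Appendix C gives the full proof. ∎

**Remark 1 (Exact softmax).** Theorem 4.1 also holds for unregularized cross-entropy training with sufficiently strong label smoothing. On a fixed full-rank fold, use the targets $(1-\eta)\mathbf 1/K+\eta\boldsymbol\tau/\langle\mathbf 1,\boldsymbol\tau\rangle$. By the implicit function theorem, the centered logits divided by $\eta$ converge, as $\eta\to0$, to a positive multiple of the centered least-squares outputs. If $\eta\to0$ fast enough with $d$, the two procedures produce the same partial labels with probability tending to one, and have the same limiting error.

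## 5 A Faster Refinement and the Number of Rounds Needed

We now allow any parameters satisfying Assumption 1. Fix $0<\varepsilon<1-\max_k\pi_k-\mathrm{err}^*$, and consider schemes with error at most $\mathrm{err}^*+\varepsilon$ on white features. Define the infimum of their sample ratios over three classes:

- $\alpha_t^*$, over schemes with $t$ rounds, counting the teacher;
- $\alpha_\infty^*$, over schemes with any number of rounds;
- $\alpha_{\rm lin}^*$, over schemes with any number of rounds and affine rules.

The last class includes plain self-distillation and all mixtures of earlier outputs with the given labels.

**Theorem 5.1.** *Let $K\ge3$. As $\rho\to0$, for every fixed $t\ge1$,*
$$\alpha_t^*\asymp\rho^{-1/(1-2^{-t})},\qquad \alpha_\infty^*\asymp\rho^{-1},\qquad \alpha_{\rm lin}^*\asymp\rho^{-2}.$$
*The upper bounds hold for every covariance. The ratio $O(1/\rho)$ is attained with $\log_2\log_2(1/\rho)+O(1)$ rounds.*

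*Proof Sketch.* The upper bounds use the quadratic targets described in Section 2.2.

For the lower bounds, let $\hat{\mathbf s}_t$ be the best affine predictor of $\mathbf s$ from the first $t$ outputs. Put $q_t=\mathbb E\|\hat{\mathbf s}_t\|^2$, with $q_0=0$.

**Lemma 5.1.** *There are constants $q_*,C_1>0$, independent of the scheme, such that whenever $q_{t-1},\rho\le q_*$,*
$$q_t\le q_{t-1}+C_1\alpha_t\,(q_{t-1}^2+\rho^2).$$
*If $f_t$ is affine, the term $q_{t-1}^2$ can be omitted.*

A small $q_t$ forces chance-level accuracy, so solving this recursion gives all three lower bounds. See Appendix D. ∎

**Remark 2 (Comparison with a single round).** In this protocol, no single student can reproduce the multi-round gain in test error. Any refinement, including top-two labels, needs a sample ratio of order at least $\rho^{-4/3}$.

## 6 Optimality among Low-Degree Predictors

We now drop the distillation protocol and allow the predictor to use all samples jointly. Low-degree polynomials are a standard proxy for efficient algorithms in estimation problems (Schramm and Wein, 2022).

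Assume $\|\Theta\|<1/2$. This includes nearly separable problems when $K$ is large. For instance, the symmetric model with $\theta=0.4$ has $\mathrm{err}^*\le Ke^{-K/6}$.

Fix $\delta_0>0$ with $(1+\delta_0)\|\Theta\|<1/2$. Let $\mathbf V\in\mathbb R^{d\times(K-1)}$ have independent $N(0,1/d)$ entries, conditioned on $\|\mathbf V\|^2\le1+\delta_0$. Given $\mathbf V$ and $y$, draw
$$\phi\sim N(\mathbf V\mathbf m_y,\ \mathbf I-\mathbf V\Theta\mathbf V^\top).$$
These features are white. Since $\mathbf V^\top\mathbf V\to\mathbf I$ in probability, our upper bounds apply to them. Let $(\phi_i,\hat y_i)_{i=1}^n$ be the training set and $(\phi_0,y_0)$ a test point.

**Theorem 6.1.** *There is $\delta>0$ such that the following holds for all $d$ and $\rho$ whenever*
$$n\le\delta\rho^{-\beta}d\qquad\text{and}\qquad D\le\delta\rho^2d.$$
*Let $\chi(y_0)$ have mean zero and variance one. Let $f$ be a polynomial of degree at most $D$ in $\phi_0,\dots,\phi_n$, whose coefficients are arbitrary functions of $\hat y_1,\dots,\hat y_n$. Then*
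$$\big(\mathbb E[\chi(y_0)f]\big)^2\le\rho^{2-\beta}\,\mathbb E[f^2].$$

*Proof Sketch.* We construct a random variable of small norm that has almost the same correlation as $\chi(y_0)$ with every such $f$. Each of its terms reweights the samples it involves to be exactly Gaussian. As a result, its coefficients involve Hermite moments of the mixture, rather than the much larger cumulants. They are sums over connected graphs whose vertices are samples. Each training vertex of degree below $j$ costs a factor $\rho$, and counting such vertices gives $\beta$. See Appendix E. ∎

## 7 Conclusion

When the spectrum of the features does not reveal the classes, the benefit of self-distillation comes from nonlinear label refinement. For three or more classes, refinement replaces the noise penalty $\rho^{-2}$ by its square root. Each round improves the exponent, and in the regime of Theorem 6.1 no low-degree predictor improves on the limit.

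## References

- Azar and Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. NeurIPS, 2024.
- Ben Arous, Gheissari and Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- Dang, Patil and Rinaldo. Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565, 2026.
- Das and Sanghavi. Understanding self-distillation in the presence of label noise. ICML, 2023.
- Das et al. Retraining with predicted hard labels provably increases model accuracy. arXiv, 2024.
- Davis, Díaz and Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv, 2021.
- Dobriban and Wager. High-dimensional asymptotics of prediction: ridge regression and classification. Annals of Statistics, 2018.
- Frei, Zou, Chen and Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS, 2022.
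- Furlanello et al. Born again neural networks. ICML, 2018.
- Hinton, Vinyals and Dean. Distilling the knowledge in a neural network. arXiv, 2015.
- Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. IEEE Transactions on Neural Networks, 1999.
- Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Javanmard, Das, Epasto and Mirrokni. Self-boost via optimal retraining. arXiv:2505.15195, 2025.
- Jeong and Chung. Rethinking self-distillation: label averaging and enhanced soft label refinement with partial labels. ICLR, 2025.
- Lecoiu, Mukherjee and Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
- Mobahi, Farajtabar and Bartlett. Self-distillation amplifies regularization in Hilbert space. NeurIPS, 2020.
- Oymak and Gulcu. A theoretical characterization of semi-supervised learning with self-training for Gaussian mixture models. AISTATS, 2021.
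- Richard and Montanari. A statistical model for tensor PCA. NeurIPS, 2014.
- Saumard and Wellner. Log-concavity and strong log-concavity: a review. Statistics Surveys, 2014.
- Schramm and Wein. Computational barriers to estimation from low-degree polynomials. Annals of Statistics, 2022.
- Sohn and Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.
- Takanami, Takahashi and Sakata. The effect of optimal self-distillation in noisy Gaussian mixture model. arXiv, 2025.

## A Limitations and Future Works

Theorems 4.1 and 5.1 take $d\to\infty$ before $\rho\to0$, with $K$ fixed. Theorem 4.1 uses the symmetry of this limit, and we do not show that its iteration is stable under class imbalance. The round lower bounds concern square-loss fits on disjoint folds. Extending them to reused samples and cross-entropy remains open.

Theorem 6.1 has neither restriction and holds at finite $d$. However, it requires $\|\Theta\|<1/2$. It is evidence of computational hardness, not a lower bound against every polynomial-time algorithm.

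## B Proof of Theorem 3.1

By equivariance, we may assume $\phi=(\mathbf s,\boldsymbol\xi)$. We use induction on $t$, condition on the earlier folds, and drop the subscript $t$.

The earlier outputs depend on $\boldsymbol\xi$ only through a subspace of fixed dimension. After a rotation, write $\boldsymbol\xi=(\mathbf g,\boldsymbol\xi')$ so that these outputs equal $\mathbf b+\mathbf A\mathbf s+\mathbf N\mathbf g$ with $\mathbf N\succeq0$. By induction, $(\mathbf b,\mathbf A,\mathbf N)$ converges in probability.

On the current fold, let $\mathbf X$, $\mathbf T$ and $\Xi$ have rows $(1,\mathbf w_i)$, $\boldsymbol\tau_i$ and $\boldsymbol\xi_i'$. The regularity of $f_t$ and the law of large numbers imply that the empirical second moments of $(1,\mathbf w,\boldsymbol\tau)$ converge to their limiting values. The matrix $\Xi$ is standard Gaussian and independent of $(\mathbf X,\mathbf T)$. Put
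$$\mathbf R=\mathbf I-\Xi(\Xi^\top\Xi+n\lambda\mathbf I)^{-1}\Xi^\top,\qquad \mathbf S=\Xi(\Xi^\top\Xi+n\lambda\mathbf I)^{-2}\Xi^\top .$$
Minimizing first over the coefficients $\mathbf W_2$ of $\boldsymbol\xi'$, and then over the coefficients $\mathbf W_1$ of $(1,\mathbf w)$, gives
$$\mathbf W_1=\big(\mathbf X^\top\mathbf R\mathbf X+n\lambda\,\mathrm{diag}(0,\mathbf I)\big)^{-1}\mathbf X^\top\mathbf R\mathbf T,\qquad \mathbf W_2^\top\mathbf W_2=(\mathbf T-\mathbf X\mathbf W_1)^\top\mathbf S(\mathbf T-\mathbf X\mathbf W_1).$$

The laws of $\mathbf R$ and $\mathbf S$ are invariant under orthogonal conjugation. For such a matrix $\mathbf M$ and vectors $\mathbf u,\mathbf v$ independent of it,
$$\mathbf u^\top\mathbf M\mathbf v=\mathbf u^\top\mathbf v\,\mathrm{tr}(\mathbf M)/n+O_P\big(\|\mathbf M\|\|\mathbf u\|\|\mathbf v\|/\sqrt n\big).$$
We apply this to the columns of $\mathbf X$ and $\mathbf T$, using $\|\mathbf R\|\le1$ and $\|\mathbf S\|=O_P(1/n)$. For $\lambda=0$, the latter bound holds because $\alpha>1$ keeps the smallest eigenvalue of $\Xi^\top\Xi/n$ away from zero.

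By the Marchenko–Pastur law, $d^{-1}\mathrm{tr}(\mathbf I-\mathbf R)\to\kappa$, where $\lambda=(1-\kappa)(1-\kappa/\alpha)/\kappa$. Hence
$$\frac{\mathrm{tr}\,\mathbf R}{n}\to1-\frac\kappa\alpha,\qquad \mathrm{tr}\,\mathbf S\to-\frac1\alpha\frac{d\kappa}{d\lambda}=\frac{\kappa^2}{\alpha-\kappa^2}.$$
Since $(1-\kappa/\alpha)/(1-\kappa/\alpha+\lambda)=\kappa$, the intercept tends to $\mathbb E\boldsymbol\tau$ and the slope tends to $\kappa\,\mathrm{Cov}(\boldsymbol\tau,\mathbf w)$. At a test point, $\mathbf W_2^\top\boldsymbol\xi'$ is an independent Gaussian vector, and its covariance tends to the one in (1). ∎

## C Proofs of Lemma 4.1 and Theorem 4.1

### C.1 Proof of Lemma 4.1

We have $a\mathbf s+\mathbf g=\sigma\Pi(u\,\mathbf e(y)+\mathbf G)$, with $\mathbf G$ standard Gaussian and independent of $y$. Each covariance matrix below commutes with permutations and annihilates $\mathbf 1$. It is therefore a multiple of $\Pi$, determined by its trace.

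The regression coefficients of the Gaussian vectors $\mathbf g$ and $\mathbf s-\mathbf m_y$ on $\Pi\mathbf G$ are $1/\sigma$ and $a(1-\theta)/\sigma$. Hence
$$\mathrm{Cov}(\boldsymbol\tau,\mathbf g)=b\,\Pi,\qquad \mathrm{Cov}(\boldsymbol\tau,\mathbf s)=\Big[\frac{\sqrt{\theta K}\,(F(u)-L/K)}{K-1}+a(1-\theta)b\Big]\Pi .$$
Since $a\theta b=\sqrt{\theta/K}\,uH(u)/(K-1)$, the bracket is the numerator of (2). The residual covariance is at most $\mathrm{Cov}(\boldsymbol\tau)\preceq\Pi$. Now apply (1). ∎

### C.2 Positivity of the Gain

**Lemma C.1.** *For $L=1$, both $H$ and $\Psi$ are positive on $(0,\infty)$. For every $L$ allowed in Theorem 4.1, $H(0)>0$ and $\Psi(u)\ge cu^{j-1}$ for small $u>0$.*

*Proof.* Let $X$ be the $L$-th largest of $G_2,\dots,G_K$. Its density $h$ is proportional to $\varphi\,\Phi^{K-1-L}(1-\Phi)^{L-1}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The function $p=F'$ is the density of $X-G_1$.

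The expected sum of the $L$ largest entries of $u\,\mathbf e(1)+\mathbf G$ is $uF+H$, and its derivative in $u$ is $F$. Thus $H'(u)=-up(u)$. Differentiating the Gaussian density gives $p(0)=\mathbb E[[\boldsymbol\tau_0]_1G_1]$, so $H(0)=Kp(0)>0$. Consequently,
$$\Psi'(u)=(K+u^2)p(u)-H(u),\qquad \Psi(0)=\Psi'(0)=0,\qquad \Psi''(0)=Kp'(0).$$
If $K>2L$, then $h(x)>h(-x)$ for $x>0$, so $p'(0)=\int x\varphi(x)h(x)\,dx>0$. This proves the local bound for $K\ge3$.

Now let $L=1$. Then $H(\infty)=0$, so $H(u)=\int_u^\infty vp(v)\,dv>0$.

If $K=2$, then $p$ is the $N(0,2)$ density and $H=2p$. Thus $\Psi'(u)=u^2p(u)$, which proves both claims.

If $K\ge3$, we use the fact that convolving densities with $(\log h_i)''\le-1/\sigma_i^2$ gives a density with $(\log p)''\le-1/(\sigma_1^2+\sigma_2^2)$ (Saumard and Wellner, 2014). Since $\Phi$ is log-concave, this yields $(\log p)''\le-1/2$. Fix $u>0$.

- If $p'(u)>0$, then $p(u)>p(0)$. Hence $Kp(u)>H(0)>H(u)$.
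- If $p'(u)\le0$, then $p(u+v)\le p(u)e^{-v^2/4}$ for $v\ge0$. Hence $H(u)\le(\sqrt\pi\,u+2)p(u)$, and $\Psi'(u)\ge(K-2-\pi/4)p(u)$.

In both cases $\Psi'(u)>0$. ∎

### C.3 Proof of Theorem 4.1

The Bayes classifier is $\arg\max\mathbf s$. Choose $a_{\max}$ so that every amplitude at least $a_{\max}$ gives error at most $\mathrm{err}^*+\varepsilon$.

For the teacher, $\mathrm{Cov}(\mathbf e(\hat y),\mathbf s)=\rho\sqrt{\theta/K}\,\Pi$ and $\mathrm{Cov}(\mathbf e(\hat y))=\Pi/K$. Taking $\alpha_1=1+\rho^{-\beta}$ in (1) gives an amplitude with $a_1^2\ge\theta\rho^{2-\beta}$.

By Lemma C.1 and compactness, there are constants $c,a_0>0$ such that $b\ge c$ and the numerator of (2) is at least $ab(1+ca^{j-2})$. This holds for top-$L$ labels when $a\le a_0$, and for hard labels when $a\le a_{\max}$.

Use top-$L$ labels while $a\le a_0$ and hard labels afterwards, stopping once $a\ge a_{\max}$. In each round take $\alpha_t=1+c^{-3}a^{-(j-2)}$. Then (2) gives
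$$a'\ge a\sqrt{1+ca^{j-2}} .$$
For $x\le a_{\max}$, the amplitude therefore spends $O(x^{-(j-2)})$ rounds in $[x,2x]$, each with fold ratio $O(x^{-(j-2)})$. In particular, only $O(1)$ rounds have $a>a_0$.

Summing over $x=a_1,2a_1,4a_1,\dots$ gives $O(a_1^{-(j-2)})$ students with total ratio $O(a_1^{-2(j-2)})$. Since $(2-\beta)(j-2)=\beta$, these quantities are $O(\rho^{-\beta/2})$ and $O(\rho^{-\beta})$. ∎

## D Proofs of Lemma 5.1 and Theorem 5.1

Write $\beta_t=1/(1-2^{-t})$.

### D.1 Upper Bounds

The matrices $\mathbf m_k\mathbf m_k^\top$ are linearly independent. Indeed, in the basis $\mathbf m_1,\dots,\mathbf m_{K-1}$, the first $K-1$ of them are the diagonal matrix units. The last has nonzero off-diagonal entries, because $\sum_k\pi_k\mathbf m_k=0$ and $K\ge3$.

The numbers $\mathbf m_k^\top\mathbf B\mathbf m_k$ can therefore be prescribed freely by choosing a symmetric $\mathbf B$. Also,
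$$\mathbb E[(\mathbf s^\top\mathbf B\mathbf s)\,\mathbf s]=\sum_k\pi_k(\mathbf m_k^\top\mathbf B\mathbf m_k)\,\mathbf m_k .$$
So there are fixed symmetric matrices $\mathbf B_1,\dots,\mathbf B_{K-1}$ with $\mathbb E[(\mathbf s^\top\mathbf B_l\mathbf s)\mathbf s]=\mathbf e(l)$.

We maintain an affine function $\mathbf u_i$ of the $i$-th output that equals $\mathbf s$ plus independent centered Gaussian noise. Let $\nu_i$ be the norm of the noise covariance.

For the teacher, $\mathrm{Cov}(\mathbf e(\hat y),\mathbf s)=\rho\,\mathbf C_0^\top\sum_k\pi_k\mathbf e(k)\mathbf m_k^\top$ has a left inverse of norm $O(1/\rho)$. Applying it to the centered output defines $\mathbf u_1$.

In round $i+1$, use the targets $\tau_l=\mathbf u_i^\top\mathbf B_l\mathbf u_i$. Since $\mathbf s$ and $\mathbf g$ are independent and centered, and $\mathbf g$ has zero third moments, we have $\mathrm{Cov}(\boldsymbol\tau,\mathbf s)=\mathbf I$ and $\mathrm{Cov}(\boldsymbol\tau,\mathbf g)=0$. Put $\mathbf u_{i+1}=\mathbf z^{(i+1)}-\mathbb E\boldsymbol\tau$. By (1), for a fixed $C\ge1$,
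$$\nu_1\le\frac{C}{(\alpha_1-1)\rho^2},\qquad \nu_{i+1}\le\frac{C\max\{1,\nu_i\}^2}{\alpha_{i+1}-1}.\tag{3}$$
There is a constant $\Lambda\ge1$ such that, when $\nu_i\le1/\Lambda$, the Bayes rule for $\mathbf s$ applied to $\mathbf u_i$ has error at most $\mathrm{err}^*+\varepsilon$.

**A fixed number of rounds.** Take $\alpha_i-1=A:=C\Lambda\rho^{-\beta_t}$ for all $i\le t$. Induction in (3) gives
$$\nu_i\le\max\Big\{\frac AC\Big(\frac C{A\rho}\Big)^{2^i},\ \frac CA\Big\}.$$
At $i=t$, both terms are at most $1/\Lambda$. This bounds $\alpha_t^*$, and the case $t=1$ bounds $\alpha_{\rm lin}^*$.

**An unrestricted number of rounds.** Take $A=8C/\rho$ and $\alpha_i-1=2^{-i}A$, and set $Y_i=2^{i+2}C\nu_i/A$. Then $Y_1\le1/4$, and $Y_{i+1}\le Y_i^2$ while $\nu_i\ge1$. Thus $\nu_i\le1$ for some $i\le\lceil\log_2\log_2A\rceil$. One further round with ratio $1+C\Lambda$ finishes. The total ratio is $O(1/\rho)$.

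### D.2 Proof of Lemma 5.1

Let $\mathbf Z=\mathbf A\mathbf s+\mathbf N\mathbf g$ collect the centered earlier outputs. Put $q=q_{t-1}\le1/2$ and $\mathbf r=\mathbf s-\hat{\mathbf s}_{t-1}$. Then $\mathbf r$ is uncorrelated with $\mathbf Z$, and $\mathrm{Cov}(\mathbf r)\succeq\mathbf I/2$.

**Step 1: nonlinear prediction adds little.** We claim that
$$\mathbb E\big\|\mathbb E[\mathbf r\mid\mathbf Z,\hat y]\big\|^2\le\zeta:=C(q^2+\rho^2).\tag{4}$$
No direction of $\mathbf s$ is observed without noise, so the range of $\mathbf A$ lies in that of $\mathbf N$. Put
$$\Gamma=\mathbf A^\top(\mathbf N\mathbf N^\top)^+\mathbf A,\qquad \mathbf h=\mathbf A^\top(\mathbf N\mathbf N^\top)^+\mathbf Z .$$
Then $\mathbf h\mid\mathbf s\sim N(\Gamma\mathbf s,\Gamma)$, and $\hat{\mathbf s}_{t-1}=(\mathbf I+\Gamma)^{-1}\mathbf h$ has covariance $\Gamma(\mathbf I+\Gamma)^{-1}$. It follows that $\|\Gamma\|\le2q$ and $\mathbb E\|\mathbf h\|^4\le Cq^2$.

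Given $\hat y$, the vector $\mathbf s$ is a Gaussian mixture with weights $\pi+O(\rho)$. Conditioning further on $\mathbf Z$ multiplies its density by $\exp(\langle\mathbf h,\mathbf s\rangle-\mathbf s^\top\Gamma\mathbf s/2)$. Let $\boldsymbol\mu(\mathbf h)$ be the posterior mean. Its first two derivatives are the posterior covariance and third cumulant.

The posterior is a mixture of $K$ Gaussians with a common covariance, whose mean differences are bounded independently of $\mathbf h$. Its third cumulant is therefore uniformly bounded. At $\mathbf h=0$, smoothness in $\Gamma$ and the weights gives mean $O(q+\rho)$ and covariance $\mathbf I+O(q+\rho)$. By Taylor's theorem,
$$\|\boldsymbol\mu(\mathbf h)-\hat{\mathbf s}_{t-1}\|\le C\big((q+\rho)(1+\|\mathbf h\|)+\|\mathbf h\|^2\big),$$
which proves (4). Choose $q_*$ so that $\zeta\le1/4$.

**Step 2: the new output is noisy.** Take any linear combination $z$ of the new outputs, and let $\tau$ be the same combination of the targets. Let $\tau^\perp$ and $z^\perp$ be their residuals after affine regression on $\mathbf Z$. The vector $\mathbf r$ is linear in $\mathbf w$, and $\tau^\perp$ is a function of $(\mathbf Z,\hat y)$. By (1), (4) and Cauchy–Schwarz,
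$$\|\mathrm{Cov}(\mathbf r,z)\|^2=\kappa^2\|\mathrm{Cov}(\mathbf r,\tau^\perp)\|^2\le\kappa^2\zeta\,\mathrm{Var}(\tau^\perp).$$

A linear function of $\mathbf w$ that is uncorrelated with $(\mathbf s,\mathbf Z)$ is Gaussian and independent of $(\mathbf Z,\hat y)$. Thus $P\tau^\perp$ is the projection of $\tau^\perp$ on the span of $\mathbf r$, and its variance is at most $2\zeta\,\mathrm{Var}(\tau^\perp)$. The fresh noise in (1) now gives
$$\mathrm{Var}(z^\perp)\ge\frac{\kappa^2}{\alpha_t}\mathrm{Var}(\tau-P\tau)\ge\frac{\kappa^2}{2\alpha_t}\mathrm{Var}(\tau^\perp).$$
The explained variance of the coordinate $s_l$ increases by $\sup_z\mathrm{Cov}(r_l,z)^2/\mathrm{Var}(z^\perp)$, which is at most $2\alpha_t\zeta$. Summing over $l$ proves the first claim.

**Affine rules.** Here $\tau$ is a linear function of $\mathbf Z$ plus some $\psi(\hat y)$. Every label has probability at least $1/(2K)$, so $\mathrm{Var}(\mathbb E[\psi\mid y])\le C\rho^2\mathrm{Var}(\psi)$. Therefore
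$$\|\mathrm{Cov}(\mathbf r,\tau)\|^2\le C\rho^2\mathrm{Var}(\psi),\qquad \mathrm{Var}(\tau-P\tau)\ge(1-C\rho^2)\mathrm{Var}(\psi).$$
The same ratio is then at most $C\alpha_t\rho^2$. ∎

### D.3 Lower Bounds

The outputs inform on $y$ only through the statistic $\mathbf h$ above. Its class-conditional laws are Gaussians within total variation distance $C\sqrt q$ of each other. Every read-out thus has accuracy at most $\max_k\pi_k+C\sqrt q$. Decrease $q_*\le1/2$ so that $q\le q_*$ implies error above $\mathrm{err}^*+\varepsilon$, and take $\rho\le q_*$.

For affine rules, Lemma 5.1 gives $q_i\le q_*$ for all $i$ if $C_1\alpha\rho^2\le q_*$. This bounds $\alpha_{\rm lin}^*$.

For arbitrary rules with $2C_1\alpha\rho\le1$, induction gives $q_i\le2C_1\rho^2\sum_{l\le i}\alpha_l\le\rho$ for all $i$. This bounds $\alpha_\infty^*$.

Finally, fix $t$, put $A=(q_*/2)\rho^{-\beta_t}$, and suppose $C_1\alpha\le A$. For small $\rho$ we have $A\rho\ge1$. The numbers $X_i=(3A^2\rho^2)^{2^{i-1}}$ are then increasing and at least 3, and
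$$\frac{X_t}{3A}\le\Big(\frac{\sqrt3\,q_*}{2}\Big)^{2^t-1}\le q_* .$$
We claim that $3Aq_i\le X_i$ for $i\le t$. The case $i=1$ follows from Lemma 5.1, and the inductive step is
$$3Aq_{i+1}\le X_i+X_i^2/3+X_1\le X_i^2=X_{i+1}.$$
Hence $q_t\le q_*$, which bounds $\alpha_t^*$. ∎

## E Proof of Theorem 6.1

The case $D=0$ is trivial, so assume $D\ge1$. Then $d\ge1/(\delta\rho^2)$. We fix the given labels, which are independent of $\mathbf V$. Averaging over them at the end, by Cauchy–Schwarz, gives the theorem.

We use two standard Gaussian facts (Janson, 1997).

- **Hypercontractivity.** A polynomial $F$ of degree at most $k$ satisfies $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for $p\ge2$.
- **Diagram formula.** The joint cumulant of several products of centered Gaussians is a sum over the perfect matchings of all factors that connect all the products. Each matching contributes the product of its covariances.

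**Step 1: Hermite moments.** For $i\ge1$, define
$$M_i(\mathbf t)=\mathbb E\big[e^{\langle\mathbf t,\mathbf m_{y_i}\rangle}\mid\hat y_i\big]e^{-\mathbf t^\top\Theta\mathbf t/2},\qquad M_0(\mathbf t)=\mathbb E\big[\chi(y_0)e^{\langle\mathbf t,\mathbf m_{y_0}\rangle}\big]e^{-\mathbf t^\top\Theta\mathbf t/2}.$$
Let $\mathbf h_{i,k}=\nabla^kM_i(0)$. These functions are bounded by $Ce^{\|\mathbf t\|^2}$ for complex $\mathbf t$, so Cauchy's estimate at radius $\sqrt k$ gives the first bound below. If the class weights were exactly $\pi$, we would have $M_i=1+O(\|\mathbf t\|^j)$ for $i\ge1$. The actual weights are $\pi+O(\rho)$, which gives the second:
$$\|\mathbf h_{i,k}\|^2\le C^kk!,\qquad \|\mathbf h_{i,k}\|^2\le C\rho^2\quad(i\ge1,\ 1\le k<j).\tag{5}$$

For a multi-index $\gamma=(\gamma_0,\dots,\gamma_n)$ with $\gamma_i\in\mathbb N^d$, let $H_\gamma=\prod_iH_{\gamma_i}(\phi_i)$ be the monic Hermite polynomial. Under the standard Gaussian law $\mathcal N$, these are orthogonal with squared norms $\gamma!$. Let $I(\gamma)=\{i\ge1:\gamma_i\ne0\}$, and put
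$$Z_i(\gamma_i)=\mathbb E[H_{\gamma_i}(\phi_i)\mid\mathbf V]\quad(i\ge1),\qquad Z_0(\gamma_0)=\mathbb E[\chi(y_0)H_{\gamma_0}(\phi_0)\mid\mathbf V].$$
Their exponential generating functions are $\mathbf a\mapsto M_i(\mathbf V^\top\mathbf a)$. Hence $Z_i(\gamma_i)$ is an entry of $\mathbf V^{\otimes k}\mathbf h_{i,k}$, where $k=|\gamma_i|$. We regard it as a polynomial defined for every $\mathbf V$. Note that $Z_0(0)=0$.

**Step 2: a dual certificate.** For $\gamma_0\neq0$, let $u_\gamma$ be the joint cumulant of the variables $Z_i(\gamma_i)$, $i\in\{0\}\cup I(\gamma)$, under the *unconditioned* Gaussian law of $\mathbf V$. Let $w_i$ be the standard Gaussian density divided by the conditional density of $\phi_i$, given $\mathbf V$ and the labels. Define
$$U=\sum_{|\gamma|\le D,\ \gamma_0\ne0}\frac{u_\gamma}{\gamma!}\,H_\gamma\prod_{i\in\{0\}\cup I(\gamma)}w_i .$$
Weighting by $w_i$ makes $\phi_i$ standard Gaussian. By Hermite orthogonality, for $|\gamma|\le D$ and $\gamma_0\ne0$,
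$$\mathbb E[(\chi-U)H_\gamma\mid\mathbf V]=Z_0\prod_{i\in I(\gamma)}Z_i-\sum_{J\subseteq I(\gamma)}u_{\gamma|_{\{0\}\cup J}}\prod_{i\in I(\gamma)\setminus J}Z_i .\tag{6}$$
For $\gamma_0=0$, the left side is zero. The right side of (6) is a polynomial in $\mathbf V$ of degree at most $D$. Its unconditioned Gaussian mean is zero, by the moment–cumulant recursion.

**Step 3: the norm of $U$.** Fix $\mathbf V$ with $\|\mathbf V\|^2\le1+\delta_0$, and put $\theta'=(1+\delta_0)\|\Theta\|<1/2$. Choose $1<p<(1-\theta')/\theta'$.

We have $\mathbb E_{\mathcal N}w_i^p\le C$, uniformly in $\mathbf V$ and the labels. To see this, bound the mixture density below by one component of weight at least $1/K$. What remains is a Gaussian integral over the column space of $\mathbf V$. It converges uniformly because $1+p>p/(1-\theta')$.

Odd $|\gamma|$ gives $u_\gamma=0$. Write the part of $U$ with $|\gamma|=2E$ as
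$$U_E=\sum_IF_I\prod_{i\in\{0\}\cup I}w_i,$$
where $F_I$ collects the terms with $I(\gamma)=I$. The summands are orthogonal, since integrating a sample that belongs to exactly one of two sets gives zero. Hölder's inequality and hypercontractivity yield
$$\mathbb E\Big[F_I^2\prod w_i^2\Bigm|\mathbf V\Big]=\mathbb E_{\mathcal N}\Big[F_I^2\prod w_i\Big]\le C^E\,\mathbb E_{\mathcal N}F_I^2 ,$$
because there are at most $2E$ weights. Therefore
$$\mathbb E[U_E^2\mid\mathbf V]\le C^E\sum_{|\gamma|=2E,\ \gamma_0\ne0}u_\gamma^2/\gamma! .\tag{7}$$

**Step 4: counting connected diagrams.** Fix a set $I$ of $R$ training samples, and positive degrees $k_i$, $i\in\{0\}\cup I$, that sum to $2E$. Let $\ell$ be the number of $i\in I$ with $k_i<j$.

The corresponding cumulants form a tensor $\mathbf T\in(\mathbb R^d)^{\otimes2E}$, in which $u_\gamma$ appears $\prod_ik_i!/\gamma!$ times. They contribute $\|\mathbf T\|^2/\prod_ik_i!$ to the sum in (7).

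For a perfect matching $P$ of the $2E$ positions, let $\Delta_P^{(m)}\in(\mathbb R^m)^{\otimes2E}$ be the indicator that matched indices agree. The diagram formula gives
$$\mathbf T=d^{-E}\sum_{P\text{ connected}}c_P\,\Delta_P^{(d)},\qquad c_P=\Big\langle\Delta_P^{(K-1)},\bigotimes_i\mathbf h_{i,k_i}\Big\rangle .$$
We bound its norm with three facts.

- By Cauchy–Schwarz, $c_P^2\le K^E\prod_i\|\mathbf h_{i,k_i}\|^2$.
- There are at most $2^EE!$ matchings.
- The Gram matrix of all the $\Delta_P^{(d)}$ has nonnegative entries. By Wick's formula, each row sums to $\mathbb E\|N(0,\mathbf I_d)\|^{2E}=d(d+2)\cdots(d+2E-2)$. Its operator norm is thus at most $(2d)^E$.

Together with (5), these give
$$\|\mathbf T\|^2\Big/\prod_ik_i!\ \le\ C^E\,E!\,d^{-E}\rho^{2\ell}.$$

A connected graph on $R+1$ vertices has at least $R$ edges, so $\mathbf T=0$ unless $x:=E-R\ge0$. There are at most $n^R/R!$ choices of $I$, and $E!/R!\le D^x$. Each degree sequence therefore contributes at most
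$$C^E(n/d)^R(D/d)^x\rho^{2\ell}\le(C\delta)^E\rho^{-\beta R+2x+2\ell}.\tag{8}$$

Counting degrees gives $2R+2x\ge1+\ell+j(R-\ell)$, that is, $(j-2)R\le(j-1)\ell+2x-1$. Multiplying by $2/(j-1)=2-\beta\le1$, we obtain
$$\beta R\le2\ell+2x-(2-\beta).$$
So (8) is at most $(C\delta)^E\rho^{2-\beta}$. There are at most $4^E$ degree sequences. For small $\delta$, (7) and the triangle inequality now give
$$\mathbb E[U^2\mid\mathbf V]^{1/2}\le\rho^{1-\beta/2}\sum_{E\ge1}(C\delta)^{E/2}\le\tfrac12\rho^{1-\beta/2}.\tag{9}$$

**Step 5: accounting for the conditioning.** Normalize $\mathbb Ef^2=1$. Let $\mathcal B=\{\|\mathbf V\|^2>1+\delta_0\}$. By concentration of Gaussian singular values, its unconditioned probability is at most $e^{-cd}\le1/2$.

By (6), $\mathbb E[(\chi-U)f\mid\mathbf V]$ agrees outside $\mathcal B$ with a polynomial $Q(\mathbf V)$ of degree at most $D$ and Gaussian mean zero. The following norms refer to the unconditioned law. Cauchy–Schwarz and (9) give $\|Q\mathbb 1_{\mathcal B^c}\|_2\le3/2$. For small $\delta$, hypercontractivity gives
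$$\|Q\mathbb 1_{\mathcal B}\|_2\le3^{D/2}e^{-cd/4}\|Q\|_2\le\tfrac12\|Q\|_2 .$$
Hence $\|Q\|_2\le3$. Since $Q$ has mean zero,
$$\big|\mathbb E[Q\mid\mathcal B^c]\big|\le2\big|\mathbb E[Q\mathbb 1_{\mathcal B}]\big|\le6e^{-cd/2}\le\tfrac12\rho^{1-\beta/2},$$
where the last step uses $d\ge1/(\delta\rho^2)$. Combining this with (9),
$$|\mathbb E[\chi(y_0)f]|\le|\mathbb E[Uf]|+\big|\mathbb E[Q\mid\mathcal B^c]\big|\le\rho^{1-\beta/2}.\qquad∎$$
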